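\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xl}{\widehat{x}_{\mathrm{lin}}}

\begin{document}
\title{The Exact Price of Beating the Incoherence Floor\\ in Sparse Demixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $x=\Phi w+\Psi z\in\R^n$ be a superposition of two signals that are sparse in different orthonormal bases, observed through $m$ Gaussian measurements and a nonlinear link. The \textsc{OneShot} algorithm of Soltani and Hegde estimates $w$ while ignoring $z$. Its error has a floor, set by the incoherence of the bases, that does not decrease with $m$. We determine how many measurements it takes to get below this floor.

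Suppose that $z$ has $s$ nonzero entries. For mutually unbiased bases, reducing the entrywise floor to a fraction $\theta<1$ of its value requires
\[
m\geq(1-o(1))\Big(\frac1\theta-\theta\Big)^2\frac{s}{\log s}
\]
measurements, for every algorithm and every link, even if the link is known and there is no noise. Thus \textsc{OneShot} is optimal over a range of $m$ that can be polynomially long. The constant is exact: for linear observations and $s=n^{1-o(1)}$, it is attained by adding one scalar filter to \textsc{OneShot}, although $m\ll s$ is too small to recover $z$. For general incoherent bases, the same curve determines which candidates for $w$ can be told apart, in terms of the $\ell_1$-norm of their difference in the basis $\Psi$.
\end{abstract}

\section{Introduction}

\subsection{Setup}

Soltani and Hegde~\cite{SH} studied the observation model
\begin{equation}\label{model}
y_i=g(\langle a_i,x\rangle)+e_i,\quad i=1,\dots,m,\qquad x=\Phi w+\Psi z,
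\end{equation}
in which $\Phi,\Psi$ are orthonormal bases of $\R^n$, the vector $w$ is $s_1$-sparse, and $z$ is $s_2$-sparse. The $a_i$ are the rows of a standard Gaussian matrix $A$. Their algorithm \textsc{OneShot} forms $\xl=A^Ty/m$ and estimates $w$ by keeping the $s_1$ largest entries of the proxy $\Phi^T\xl$. For a fixed link and $\|x\|_2=1$, its guarantee reads
\begin{equation}\label{oneshot}
\E\|\widehat w-\mu w\|_2=\mathcal O\Big(\sqrt{\frac{s_1\log(2n/s_1)}{m}}+\eps\Big).
\end{equation}
Here $\mu$ is a scale factor determined by the link, and $\eps$ is the incoherence of the bases.\footnote{The bound is stated in~\cite{SH} for $s_1=s_2$, with the remark that it extends to unequal sparsities. See also Lemma~\ref{lin}.}

The first term in~\eqref{oneshot} does not involve $s_2$. So \textsc{OneShot} can extract a very sparse component from a much richer background with few measurements. The cost is the second term, which we call the \emph{incoherence floor}. The iterative algorithm of~\cite{SH} has no such floor, but it recovers both components, and its sample size is of order $s_2\log(n/s_2)$ when $s_2\geq s_1$.

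This leaves a wide gap. Can a better algorithm remove the floor at the sample size of \textsc{OneShot}? Or must one learn $z$ in order to cancel it? We show that the answer to both questions is no, and we locate the transition.

\subsection{Our Contributions}

We write $s=s_2$ and $U=\Psi^T\Phi$ throughout. The results are expressed through the function
\begin{equation}\label{curve}
\theta_*(\alpha)=\frac{2}{\sqrt\alpha+\sqrt{\alpha+4}},\qquad\text{whose inverse is}\qquad \alpha=\Big(\frac1\theta-\theta\Big)^2 .
\end{equation}

\begin{enumerate}
\item \textbf{A lower bound for all bases and all links.} If $m\leq\alpha s/\log s$ and $\theta<\theta_*(\alpha)$, then two candidates $w^+,w^-$ of small norm cannot be told apart whenever $\|U(w^+-w^-)\|_1\leq2\theta\sqrt s$ (Theorem~\ref{lower}). This holds for noiseless linear observations, and hence for every link. With Gaussian noise, a version holds for every measurement matrix of bounded cross-coherence (Theorem~\ref{fixed}).

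\item \textbf{A matching algorithm.} We give a non-iterative algorithm, \textsc{FilteredShot}, that needs no knowledge of the link apart from its scale (Theorem~\ref{upper}). For linear observations, $\eps\to0$ and $s=n^{1-o(1)}$, it shows that the curve $\theta_*$ is exact (Corollary~\ref{sharp}).

\item \textbf{A long plateau.} For the identity and DCT bases, the running example of~\cite{SH}, the optimal $\ell_2$-error is of order $\eps$ throughout the range $(n/s)\log n\leq m\leq s/\log s$ (Section~\ref{sec:ex}).
\end{enumerate}

Table~\ref{tab} summarizes the case of \emph{mutually unbiased} bases, meaning that $|U_{ij}|=n^{-1/2}$ for all $i,j$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{\emph{Measurements for entrywise error $\theta\sqrt{s/n}$, up to factors $1+o(1)$. The bases are mutually unbiased, $\eps\to0$, and $s\geq n^{\varrho}$ for a fixed $\varrho>1/2$. The link constant $\eta^2/\mu^2$ equals $1$ for noiseless linear observations and $\pi/2$ for one-bit observations.}}\label{tab}
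\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Accuracy & Measurements & Link\\ \hline
\textsc{OneShot} proxy~\cite{SH} & $\theta>1$ & $\mathcal O_\theta\big(\frac ns\log n\big)$ suffice & only $\mu$ known\\ \hline
Any algorithm & $\theta<1$ & $(\frac1\theta-\theta)^2\frac{s}{\log s}$ are needed & any, known\\ \hline
\textsc{FilteredShot} proxy & $\theta<1$ & $\frac{\eta^2}{\mu^2}(\frac1\theta-\theta)^2\frac{s}{\log(s^2/n)}$ suffice & only $\mu$ known\\ \hline
\end{tabular}
\end{table}

\subsection{Techniques}

In the basis $\Psi$, the component $w$ shifts many coordinates slightly, while $z$ moves a few coordinates by much more. On the scale $s^{-1/2}$ of a typical entry of $z$, about $\alpha s/\log s$ measurements reveal the characteristic function of the coordinates at frequencies up to $\sqrt\alpha$. The curve~\eqref{curve} measures how large a shift can be hidden at those frequencies, under a budget on both sparsity and energy. One trigonometric function supplies both the hardest distribution for $z$ and the best filter.

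The main difficulty is the lower bound. The data are a noiseless projection of $x$, so the background must itself act as the noise, and an exact constant requires all of its energy to do so. We first use a sign symmetry of $A$ to bound the divergence between the two hypotheses by a sum of single-coordinate mutual informations. We then move the likelihood of one coordinate into the complex plane. This expresses the effective noise through the distance between two samples from the posterior, which a Gaussian computation controls.

\subsection{Organization}

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:pre} fixes notation. Section~\ref{sec:res} states the results, which Section~\ref{sec:ex} specializes to concrete bases. The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:con} lists what remains open.

\section{Applications and Related Work}\label{sec:rel}

Often only one component of a mixture is wanted. An example is the search for a few stars in front of a galaxy, a variant of an experiment in~\cite{SH}. Most of demixing theory instead concerns recovery of all components. This includes the phase transitions of McCoy and Tropp~\cite{MT}, corrupted sensing~\cite{FM}, and recent work on model~\eqref{model} with non-convex penalties~\cite{Tak}. Such results do not address $m<s$. The guarantee that does apply there is~\eqref{oneshot}, which builds on the linear estimator of Plan, Vershynin and Yudovina~\cite{PVY}.

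The closest statistical result is due to Kotekal and Gao~\cite{KG}. They estimate the common mean of $n$ unit-variance Gaussian observations, $k$ of which are shifted arbitrarily. For $\sqrt n<k\leq n/4$, the optimal error is of order $(k/n)/\sqrt{\log(ek^2/n)}$. In our terms, all $n$ coordinates of $\Psi^Tx$ are seen in white noise, $Uw$ is a constant vector, and $z$ has no energy constraint. Two of our ideas come from that paper and its predecessors~\cite{JC,CJ}: matching characteristic functions on an interval, and deconvolving a band-limited function. Other noise distributions are treated in~\cite{DIKL}, and a similar logarithmic gain appears for a different contamination model in~\cite{DGKPX}.

Carpentier and Verzelen~\cite{CV} applied Fourier statistics to $A^Ty$ in order to test sparsity in regression, and proved lower bounds by moment matching. Their matching bounds concern noisy observations and sparsity below the sample size. The rates in~\cite{KG,CV} hold up to unspecified constants. Our lower bound needs no noise, applies when $m\ll s$, and has the exact constant.

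Several tools in the proofs are classical. The extremal function in Lemma~\ref{extremal} is the one from Bernstein's inequality with a polynomial majorant, and the formula derived there is a weighted form of M.~Riesz's interpolation formula; see~\cite{Boas,Levin}. Sign symmetries, posterior replicas and planting arguments are standard in the statistical physics of inference~\cite{ZK}. The Gaussian integral in Lemma~\ref{spread} is of the kind used in second-moment arguments for sparse regression~\cite{RXZ}.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural. We write $\mathcal P_k$ for the operator that keeps $k$ largest entries in absolute value, and $\gamma=\max_{i,j}|U_{ij}|$ for the mutual coherence. The Fourier transform is $\mathcal FF(\xi)=\int F(u)e^{-i\xi u}du$.

\begin{definition}[Incoherence]
The incoherence of~\cite{SH} and its $\ell_1$ counterpart are
\[
\eps=\sup_{\substack{\|h\|_0\leq s_1,\ \|q\|_0\leq s\\ \|h\|_2=\|q\|_2=1}}\langle q,Uh\rangle,
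\qquad
\eps_*=\sup_{0<\|h\|_0\leq2s_1}\frac{\sqrt s\,\|h\|_2}{\|Uh\|_1}.
\]
\end{definition}

We always have $\sqrt{s/n}\leq\eps\leq\gamma\sqrt{s_1s}$. If $h$ is a $2s_1$-sparse unit vector, the $s$ largest entries of $Uh$ have norm at most $\sqrt2\eps$, and the others are at most $\eps\sqrt{2/s}$ in size. Hence $1\leq2\eps^2+\eps\sqrt{2/s}\,\|Uh\|_1$, which gives $\eps_*\leq2\eps$ when $\eps\leq1/3$.

A pair $(w,z)$ is \emph{admissible} if $\|w\|_0\leq s_1$, $\|z\|_0\leq s$ and $\|\Phi w+\Psi z\|_2=1$. Expanding the square shows that $\|w\|_2,\|z\|_2\leq(1-\eps^2)^{-1/2}$. In~\eqref{model}, the $e_i$ are i.i.d.\ and independent of $A$. The \emph{linear model} with noise level $\tau\geq0$ is $y=Ax+\tau G$, where $G\sim\N(0,I_m)$.

\begin{definition}[Minimax error]
For $p\in\{2,\infty\}$, let $\mathcal E_p$ be the infimum of all $\kappa$ for which some estimator satisfies $\Pb(\|\widehat w-w\|_p>\kappa)\leq1/3$ for every admissible pair. The estimator may use $A$, $y$, the bases, the link and the noise distribution.
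\end{definition}

For upper bounds, we fix the link and the noise distribution, and assume that
\[
\mu=\E\, y_1\langle a_1,x\rangle\neq0,\qquad \eta^2=\E y_1^2<\infty,\qquad \mathrm{Var}(y_1\langle a_1,x\rangle)<\infty .
\]
In the linear model, $\mu=1$ and $\eta^2=1+\tau^2$.

\begin{lemma}[Linear estimator~\cite{PVY}]\label{lin}
Let $\widehat\mu=\langle y,Ax\rangle/m$. Conditionally on $(Ax,y)$, the vector $\xl$ is distributed as
\[
\widehat\mu x+\frac{\|y\|_2}{m}\big(G-\langle G,x\rangle x\big),\qquad G\sim\N(0,I_n).
\]
\end{lemma}

This holds because $A(I-xx^T)$ is independent of $(Ax,y)$. The proxy of \textsc{OneShot} is therefore $\widehat\mu w+\widehat\mu U^Tz$ plus Gaussian noise of size $\mathcal O(m^{-1/2})$ per coordinate, which gives~\eqref{oneshot}. The floor is the term $U^Tz$.

\section{Algorithms and Theoretical Results}\label{sec:res}

\subsection{Lower bounds, even when the link is known}

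\begin{theorem}[Gaussian measurements]\label{lower}
Fix $\tau\geq0$, $\alpha>0$ and $0<\theta<\theta_*(\alpha)$. There is $r_0>0$ with the following property. Let $\Phi,\Psi$ be any orthonormal bases of $\R^n$, $n\geq s$, and let
\[
m\leq\alpha(1+\tau^2)\frac{s}{\log s},\qquad \|w^\pm\|_2\leq r_0,\qquad \|U(w^+-w^-)\|_1\leq2\theta\sqrt s .
\]
Then there are random $s$-sparse vectors $z^\pm$, independent of $(A,G)$, such that $x^\pm=\Phi w^\pm+\Psi z^\pm$ have unit norm and the laws of $(A,Ax^++\tau G)$ and $(A,Ax^-+\tau G)$ are at total variation distance $o(1)$. The convergence is as $s\to\infty$, uniformly in $n$, $m$, the bases and $w^\pm$.
\end{theorem}

\begin{corollary}[Every link]\label{floor}
Fix $\alpha>0$ and $0<\theta<\theta_*(\alpha)$. If $\eps$ is small enough, $s$ is large enough and $m\leq\alpha s/\log s$, then for every link and noise distribution,
\[
\mathcal E_\infty\geq\theta\sqrt{s/n},\qquad \mathcal E_2\geq\theta\eps_* .
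\]
In the linear model with fixed $\tau$, the same holds for $m\leq\alpha(1+\tau^2)s/\log s$.
\end{corollary}

Soltani and Hegde also consider measurement vectors whose inner products with all basis vectors are bounded by a cross-coherence parameter $\vartheta$. The next result covers every matrix of that kind.

\begin{theorem}[Bounded cross-coherence]\label{fixed}
Let $\tau>0$. Theorem~\ref{lower} remains true for any deterministic $A$ such that the columns of $A\Psi$ have norm at most $\vartheta\sqrt m$, if the condition on $m$ is replaced by $m\leq\alpha\tau^2s/(2\vartheta^2\log s)$.
\end{theorem}

\subsection{An algorithm for an unknown link}

Fix $\alpha>0$ and $\theta_*(\alpha)<\theta<1$. Choose $\theta_1\in(\theta_*(\alpha),\theta)$ and set $\omega_1=1/\theta_1-\theta_1$. Then choose $\delta>0$ such that $\omega:=\omega_1+4\delta<\sqrt\alpha$. Our filter is
\begin{equation}\label{filter}
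H(u)=\frac{\theta_1}{1+\theta_1^2}\,\mathrm{Im}\big[(1+i\theta_1u)^2e^{i\omega_1u}\big]\Big(\frac{\sin\delta u}{\delta u}\Big)^4 .
\end{equation}
This function is integrable and of exponential type $\omega$, so $\mathcal FH$ is continuous and supported on $[-\omega,\omega]$. For $\nu\geq0$, define
\[
H_\nu(u)=\frac1{2\pi}\int_{-\omega}^{\omega}\mathcal FH(\xi)\,e^{\nu^2\xi^2/2}e^{i\xi u}\,d\xi .
\]
Then $\E H_\nu(u+\nu G_1)=H(u)$ for $G_1\sim\N(0,1)$. Algorithm~\ref{alg} applies $H_\nu$ in the basis of the \emph{unwanted} component. If $H_\nu$ is replaced by the identity, the algorithm becomes \textsc{OneShot}. The extra cost is two basis transforms and $n$ evaluations of a scalar function.

\begin{algorithm}[h]
\caption{\textsc{FilteredShot}}\label{alg}
\textbf{Inputs:} $\Phi$, $\Psi$, $A$, $y$, sparsity levels $s_1$ and $s$, filter $H$.\\
\textbf{Outputs:} Estimates $\widehat v$ of $\mu Uw$, and $\widehat b,\widehat w$ of $\mu w$.\\[4pt]
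\begin{tabular}{ll}
$\xl\leftarrow A^Ty/m,\quad \nu\leftarrow\sqrt s\,\|y\|_2/m$ & \{linear estimator and its noise level\}\\
$\widehat v\leftarrow s^{-1/2}H_\nu(\sqrt s\,\Psi^T\xl)$ & \{entrywise filter\}\\
$\widehat b\leftarrow\Phi^T\Psi\widehat v$ & \{proxy\}\\
$\widehat w\leftarrow\mathcal P_{s_1}(\widehat b)$ & \{hard thresholding\}
\end{tabular}
\end{algorithm}

\begin{theorem}[Performance of \textsc{FilteredShot}]\label{upper}
Fix $\alpha,\theta$ as above and $\varrho>1/2$, and scale the observations so that $|\mu|\leq1$. There are $\eps_0,c>0$ with the following property. Suppose that
\[
\eps\leq\eps_0,\qquad s\geq n^\varrho,\qquad m\geq\alpha\eta^2\frac{s}{\log(s^2/n)} .
\]
For every admissible pair and every fixed set $\mathcal Q\subset[-1,1]^n$ of at most $\exp(n^c)$ vectors,
\begin{equation}\label{weak}
\max_{q\in\mathcal Q}|\langle q,\widehat v-\mu Uw\rangle|\leq\theta\sqrt s
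\end{equation}
with probability $1-o(1)$, uniformly as $n\to\infty$. In particular, with probability $1-o(1)$,
\begin{equation}\label{entry}
\|\widehat b-\mu w\|_\infty\leq\theta\gamma\sqrt s,\qquad \|\widehat w-\mu w\|_2\leq\theta\gamma\sqrt{5s_1s}.
\end{equation}
\end{theorem}

Since $\log(s^2/n)\sim\log s$ when $s=n^{1-o(1)}$, the lower and upper bounds meet.

\begin{corollary}[The exact curve]\label{sharp}
Consider the linear model with fixed $\tau\geq0$. Let $n\to\infty$, $\eps\to0$, $s=n^{1-o(1)}$ and $m\sim\alpha(1+\tau^2)s/\log s$, with $\alpha>0$ fixed.
\begin{enumerate}
\item[(a)] Let $w^\pm$ be $s_1$-sparse, with $\|w^\pm\|_2\to0$ and $\|U(w^+-w^-)\|_1/(2\sqrt s)\to\theta$. Consider the best test between them, with its two error probabilities maximized over admissible $z$. Their sum tends to $0$ if $\theta>\theta_*(\alpha)$, and to $1$ if $\theta<\theta_*(\alpha)$.
\item[(b)] If the bases are mutually unbiased, then $\mathcal E_\infty\sim\theta_*(\alpha)\sqrt{s/n}$.
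\item[(c)] If $s_1=n^{o(1)}$, then $(1-o(1))\,\theta_*(\alpha)\eps_*\leq\mathcal E_2\leq(2+o(1))\,\theta_*(\alpha)\eps_*$.
\end{enumerate}
\end{corollary}

Parts (a) and (c) put no condition on the bases beyond $\eps\to0$. They identify $\eps_*$ as the intrinsic floor. The upper bounds in (a) and (b) use Algorithm~\ref{alg} directly. The one in (c) adds an exhaustive search, and we do not claim that it is efficient.

\section{Examples}\label{sec:ex}

\subsection{Identity and DCT}

Let $U_{lj}=c_l\cos(\pi l(j+\frac12)/n)$ for $0\leq j,l<n$, with $c_0=\sqrt{1/n}$ and $c_l=\sqrt{2/n}$ otherwise. Suppose that $s_1s=o(n)$. We claim that
\begin{equation}\label{dct}
\eps\leq\sqrt{2s_1s/n}\leq6\eps_* .
\end{equation}
The first inequality follows from $\gamma\leq\sqrt{2/n}$. For the second, put $k=2s_1$ and $h_j=\max(k-j,0)$, so that $\|h\|_2^2\geq k^3/3$. For $u=\pi l/n$ with $l\geq1$,
\[
\Big|\sum_jh_j\cos\big((j+\tfrac12)u\big)\Big|=\Big|\sum_{r=1}^k\frac{\sin ru}{2\sin(u/2)}\Big|\leq\frac1{2\sin^2(u/2)}\leq\frac{n^2}{2l^2}.
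\]
The left side is also at most $k^2$, for every $l\geq0$. Summing the smaller bound over $l$ gives
\[
\|Uh\|_1\leq\sqrt{2/n}\,(k^2+\sqrt2nk)\leq6\sqrt{n/k}\,\|h\|_2,
\]
which proves~\eqref{dct}.

By~\eqref{oneshot} and Corollary~\ref{floor}, $\mathcal E_2$ is therefore of order $\eps$ for $(n/s)\log n\leq m\leq s/\log s$. For instance, let $s_1=n^{0.1}$ and $s=n^{0.8}$. Then \textsc{OneShot} reaches its floor with $n^{0.2}\log n$ measurements, and no algorithm gains more than a constant factor from $n^{0.8}/\log n$ measurements. By~\eqref{entry}, a large enough multiple of $n^{0.8}/\log n$ lowers the error by any prescribed factor.

\subsection{Mutually unbiased bases}

For pairs such as the identity and Hadamard bases, with $\eps\to0$, the worst case of $\|U^Tz\|_\infty$ is $(1+o(1))\sqrt{s/n}$. Let $\alpha\to0$ in Corollary~\ref{floor}. It follows that the rescaled \textsc{OneShot} proxy $\Phi^T\xl/\mu$ is asymptotically minimax in $\ell_\infty$, including the constant, whenever $(n/s)\log n\ll m\ll s/\log s$. In the noiseless setting of Corollary~\ref{sharp}, halving its error takes $(9/4+o(1))\,s/\log s$ measurements.

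\subsection{Equal sparsity levels}

When $s_1=s$ and $m$ is of order $s/\log s$, the first term of~\eqref{oneshot} exceeds the floor, so the relevant loss is the entrywise one. Without $z$, the proxy has entrywise error $\mathcal O(\log n/\sqrt s)$. With $z$, Theorem~\ref{lower} forces an error of order at least $\sqrt{s/n}$, for every pair of bases. The second quantity dominates once $s\gg\sqrt n\log n$. In this sense, no choice of bases avoids the square-root bottleneck discussed in~\cite{SH}.

\section{Proofs}\label{sec:proofs}

Constants $c,C>0$ may depend on the parameters that are declared fixed, and may change from line to line.

\subsection{Analysis of the lower bounds}

We need three lemmas. The first constructs the distribution of a nonzero background coefficient.

\begin{lemma}\label{extremal}
Let $0<\theta<1$ and $0<\omega<1/\theta-\theta$. There is a random variable $Z$ such that
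\[
\E Z^2\leq1,\qquad \E Z^4<\infty,\qquad \E\sin(\xi Z)=\theta\xi\quad\text{for }|\xi|\leq\omega,
\]
and whose law dominates the measure $c(1+u^2)^{-3}du$ for some $c>0$.
\end{lemma}

\begin{proof}
Choose $\theta_1\in(\theta,1)$ with $\omega_1:=1/\theta_1-\theta_1>\omega$. Define the meromorphic functions
\[
\Omega(u)=e^{i\omega_1u}\,\frac{1+i\theta_1u}{1-i\theta_1u},\qquad T=i\,\frac{1-\Omega^2}{1+\Omega^2},\qquad S=\frac{2\Omega}{1+\Omega^2}.
\]
On the real line, $\Omega=e^{i\varphi}$ with $\varphi(u)=\omega_1u+2\arctan(\theta_1u)$, so $T=\tan\varphi$ and $S=\sec\varphi$. Off the real line, $|\Omega|\neq1$. Hence the poles of $T$ and $S$ are the real points $u_k$ with $\varphi(u_k)=\pi/2+k\pi$, $k\in\mathbb Z$. The residues there are $-1/\varphi'(u_k)$ and $-(-1)^k/\varphi'(u_k)$, respectively. Also, $T(\pm i/\theta_1)=\pm i$ and $S(\pm i/\theta_1)=0$.

Consider the square with vertices $(\pm1\pm i)N\pi/\omega_1$, for a large integer $N$. On its boundary, $\Omega^2=(1+o(1))e^{2i\omega_1u}$. The exponential is positive on the vertical sides and has modulus $e^{\pm2N\pi}$ on the horizontal sides. Thus $|1+\Omega^2|\geq(1+|\Omega|^2)/2$ on the boundary, so $|T|\leq2$ and $|S|\leq Ce^{-\omega_1|\mathrm{Im}\,u|}$ there.

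Let $f$ be entire with $|f(u)|\leq Ce^{\omega_1|\mathrm{Im}\,u|}$. Apply the residue theorem to
\[
\frac{T(u)}{u^2},\qquad \frac{T(u)}{1+\theta_1^2u^2},\qquad \frac{f(u)S(u)}{u^2(1+\theta_1^2u^2)},
\]
and let $N\to\infty$. With $\pi_k=\theta_1/[u_k^2(1+\theta_1^2u_k^2)\varphi'(u_k)]>0$, we obtain
\[
\sum_k\pi_k(1+\theta_1^2u_k^2)=\theta_1\varphi'(0)=1+\theta_1^2,\qquad \sum_k\pi_ku_k^2=1,\qquad \sum_k(-1)^k\pi_kf(u_k)=\theta_1f'(0).
\]
The first two identities give $\sum_k\pi_k=1$. Let $Z_0=(-1)^ku_k$, where the index $k$ is drawn with probability $\pi_k$. Then $\E Z_0^2=1$, and $\E f(Z_0)=\theta_1f'(0)$ whenever $f$ is also odd.

Put $\delta=(\omega_1-\omega)/2$. Let $Z_1$ equal $Z_0$ with conditional probability $(\sin(\delta Z_0)/(\delta Z_0))^2$, and $0$ otherwise. Then $\E Z_1^2\leq1$ and $\E Z_1^4\leq\delta^{-2}$. Taking $f(u)=\sin(\xi u)(\sin(\delta u)/(\delta u))^2$ gives $\E\sin(\xi Z_1)=\theta_1\xi$ for $|\xi|\leq\omega$.

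Finally, let $Z=Z_1$ with probability $\theta/\theta_1$. Otherwise, draw $Z$ from the density proportional to $(1+u^2)^{-3}$. That density is symmetric, has second moment $1/3$, and has a finite fourth moment.
\end{proof}

The second lemma shows that an occasional copy of $Z$ hides the sign of a small shift.

\begin{lemma}\label{one}
Fix $\theta,\omega,Z$ as in Lemma~\ref{extremal}. For $0<t\leq1$, put $p=t/(\theta+t)$ and
\begin{equation}\label{zeta}
\zeta=\begin{cases}t&\text{with probability }1-p,\\ tD-Z&\text{with probability }p,\end{cases}
\end{equation}
where $D$ is uniform on $[-1,1]$ and all choices are independent. Then $\E\zeta=0$, $\E\zeta^2\leq t^2+t/\theta$ and $\E\zeta^4\leq Ct$.

Moreover, let $f$ be the convolution of a nondegenerate isotropic Gaussian density on $\R^m$ with a probability measure, extended analytically to $\mathbb C^m$. For $a\in\R^m\setminus\{0\}$, put $f_\pm(y)=\E f(y\mp\zeta a)$ and $\bar f=(f_++f_-)/2$. For every $\beta\geq1$,
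\begin{align}
\int|f_+-f_-|\,dy&\leq Ct\beta^3e^{-\omega\beta}\int|f(y+i\beta a)|\,dy,\label{tv}\\
\int\frac{(f_+-f_-)^2}{\bar f}\,dy&\leq Ct\beta^6e^{-2\omega\beta}\int\frac{|f(y+i\beta a)|^2}{f(y)}\,dy.\label{chi}
\end{align}
\end{lemma}

\begin{proof}
Let $h(\xi)=\E\sin(\xi\zeta)$. Since $p=(1-p)t/\theta$,
\[
h(\xi)=(1-p)\sin(\xi t)-p\,\frac{\sin(\xi t)}{\xi t}\,\E\sin(\xi Z)=0\qquad\text{for }|\xi|\leq\omega .
\]
In particular, $\E\zeta=h'(0)=0$. We have $t/2\leq p\leq t/\theta$. Together with~\eqref{zeta}, this gives the other moment bounds, and also $|h^{(l)}(\xi)|\leq Ct(1+|\xi|)$ for $0\leq l\leq3$. Define
\[
K(u)=\frac{i}{2\pi}\int_\omega^\infty h(\xi)e^{-\beta\xi}e^{-i\xi u}\,d\xi .
\]
The function $h\mathbf 1_{[\omega,\infty)}$ is three times continuously differentiable, because $h$ is and $h$ vanishes on $[0,\omega]$. By Plancherel's theorem,
\begin{equation}\label{kernel}
\int|K(u)|^2(1+u^2)^3\,du\leq Ct^2\beta^6e^{-2\omega\beta}.
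\end{equation}

Fix $y$ and let $F(u)=f(y-ua)$. This is a mixture, of finite total mass, of Gaussian densities in $u$ with a common variance. Therefore $F(\cdot-i\beta)$ is integrable, with Fourier transform $e^{\beta\xi}\mathcal FF(\xi)$. Since $F$ is real on $\R$ and $h$ is odd,
\begin{equation}\label{shift}
\frac{f_+(y)-f_-(y)}{2}=\frac{i}{2\pi}\int\mathcal FF(\xi)h(\xi)\,d\xi=2\,\mathrm{Re}\int F(u-i\beta)K(u)\,du .
\end{equation}
By~\eqref{kernel} and Cauchy--Schwarz, $\int|K|\leq Ct\beta^3e^{-\omega\beta}$. Integrating the absolute value of~\eqref{shift} over $y$ proves~\eqref{tv}.

The laws of $\pm\zeta$ dominate $ct(1+u^2)^{-3}du$, so $\bar f(y)\geq ct\int F(u)(1+u^2)^{-3}du$. Applying Cauchy--Schwarz to~\eqref{shift} gives
\[
\frac{(f_+(y)-f_-(y))^2}{\bar f(y)}\leq\frac Ct\int\frac{|f(y-ua+i\beta a)|^2}{f(y-ua)}\,|K(u)|^2(1+u^2)^3\,du .
\]
Integrate over $y$ and use~\eqref{kernel} to obtain~\eqref{chi}.
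\end{proof}

The third lemma says that, when $m\ll s$, two posterior samples are at least about as far apart as they would be for a Gaussian signal.

\begin{lemma}\label{spread}
Fix $R,\delta_1>0$ and a compact set $\mathcal T\subset(0,\infty)$. Let $X$ have independent centered coordinates bounded by $R/\sqrt s$, with $V:=\E\|X\|_2^2\leq2$. Let $W=BX+\tau G$, where $\tau\in\mathcal T$, the matrix $B$ has $m$ rows, and $B,G$ are standard Gaussian, independent of each other and of $X$. Let $X'$ be a conditionally independent copy of $X$ given $(B,W)$. If $m\leq cs$, then
\[
\Pb\Big(\|B(X-X')\|_2^2\leq2m\Big[\frac{V\tau^2}{V+\tau^2}-\delta_1\Big]\Big)\leq Ce^{-cm}.
\]
\end{lemma}

\begin{proof}
Call this event $E$. Put $M=V\tau^2/(V+\tau^2)\leq2$, $u=\delta_1/16$ and $\rho=u\delta_1/4$. Write $\phi_v$ for the density of $\N(0,vI)$, $\pi$ for the law of $X$, and $f$ for the density of $W$ given $B$.

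The event $\{f(W)<e^{-\rho m}\phi_{V+\tau^2}(W)\}$ has probability at most $e^{-\rho m}$. Outside it, Bayes' formula bounds the joint law of $(B,X,X',W)$ by $e^{\rho m}\mathcal M$, where
\[
d\mathcal M=\frac{\phi_{\tau^2}(y-BX)\,\phi_{\tau^2}(y-BX')}{\phi_{V+\tau^2}(y)}\;\Pb(dB)\,\pi(dX)\,\pi(dX')\,dy .
\]
Let $\Sigma$ be the Gram matrix of $X,X'$. For fixed $X,X'$, the integral of $\exp(-u\|B(X-X')\|_2^2)$ over $(B,y)$ factors over the rows. It equals $\Lambda(\Sigma)^m$, where
\[
\Lambda(\Sigma)=\E_{N\sim\N(0,\Sigma)}\Big[e^{-u(N_1-N_2)^2}\int_\R\frac{\phi_{\tau^2}(y-N_1)\phi_{\tau^2}(y-N_2)}{\phi_{V+\tau^2}(y)}\,dy\Big].
\]
At $\Sigma=VI_2$, the ratio of densities makes $N_1,N_2$ two independent posterior samples in a scalar Gaussian channel. The posterior variance is $M$, so
\[
\Lambda(VI_2)=(1+4uM)^{-1/2}\leq e^{-2uM+16u^2}.
\]
The bracket defining $\Lambda$ is a constant times the exponential of a quadratic form in $N$. Hence $\Lambda$ is finite on a relatively open set of $(\Sigma,V,\tau)$ and is continuous there. By compactness, there is a fixed $\rho'\in(0,1)$ such that $\Lambda(\Sigma)\leq e^\rho\Lambda(VI_2)$ whenever $\|\Sigma-VI_2\|\leq\rho'$. Markov's inequality now gives
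\[
\mathcal M\big(E,\ \|\Sigma-VI_2\|\leq\rho'\big)\leq\exp\big(m[2u(M-\delta_1)+\rho-2uM+16u^2]\big)=e^{-3\rho m}.
\]

Under $\pi\otimes\pi$, each entry of $\Sigma$ is a sum of independent terms bounded by $R^2/s$, with total variance at most $2R^2/s$. By Bernstein's inequality, $\|\Sigma-VI_2\|>\rho'$ has probability at most $Ce^{-c's}$. This also bounds $\Pb(\|X\|_2^2>3)$, so a chi-square tail bound gives $\Pb(\|W\|_2^2>C_1m)\leq Ce^{-cm}$ for a suitable $C_1$. When $\|y\|_2^2\leq C_1m$, we have $\phi_{\tau^2}(y-BX')/\phi_{V+\tau^2}(y)\leq e^{C_2m}$. Therefore
\[
\mathcal M\big(\|y\|_2^2\leq C_1m,\ \|\Sigma-VI_2\|>\rho'\big)\leq Ce^{C_2m-c's}\leq Ce^{-3\rho m}
\]
when $m/s$ is small enough. Adding the four contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Discarding rows cannot increase total variation, so we may assume that $m=\lfloor\alpha(1+\tau^2)s/\log s\rfloor$. Fix $\theta'\in(\theta,1)$ and $\omega$ with $\sqrt\alpha<\omega<1/\theta'-\theta'$, and put $\delta=(1-\theta/\theta')/4$. Choose $r_0>0$ such that $r_0^2\leq\delta$ and
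\begin{equation}\label{slack}
1-c_1:=\frac{\alpha(1+\tau^2)}{\omega^2}\Big(\frac1{1+\tau^2-3r_0^2}+r_0^2\Big)<1 .
\end{equation}
We work with $X=\Psi^Tx$ and the standard Gaussian matrix $B=A\Psi$, whose columns are $B_j$.

\medskip\noindent\textbf{Step 1: The two distributions.}
Write $Uw^\pm=v^0\pm v$. Then $\|v^0\|_2,\|v\|_2\leq r_0$ and $\|v\|_1\leq\theta\sqrt s$. Let $J$ index the $d=\lceil\delta s\rceil$ largest entries of $v$ in absolute value. For $j\notin J$, put $t_j=\sqrt s|v_j|$, so that
\[
t_j\leq r_0/\sqrt\delta\leq1,\qquad \sum_jt_j\leq\theta s,\qquad \sum_jt_j^2\leq r_0^2s .
\]
Draw independent $\zeta_j$ as in~\eqref{zeta}, with parameters $\theta',\omega,t_j$, and with $\zeta_j=0$ if $t_j=0$. Call $j$ \emph{active} if the second case of~\eqref{zeta} occurs. For a sign vector $\chi\in\{\pm1\}^{J^c}$, set
\[
X_j=v_j^0+\chi_j\zeta_j/\sqrt s\quad(j\notin J),\qquad X_J=(1-\|X_{J^c}\|_2^2)^{1/2}\,\Theta,
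\]
where $\Theta$ is independent and uniform on the unit sphere of $\R^J$. Our two hypotheses are $\chi=\pm\mathrm{sign}(v_{J^c})$, with $\mathrm{sign}(0)=1$, and we put $z^\pm=X-Uw^\pm$. The vector $z^\pm$ is supported on $J$ and the active coordinates.

The number of active coordinates has mean and variance at most $\theta s/\theta'=(1-4\delta)s$. Put
\[
V=\frac1s\sum_j\E\zeta_j^2\leq r_0^2+1-4\delta,\qquad V_0=1-\E\|X_{J^c}\|_2^2=1-\|v^0_{J^c}\|_2^2-V\geq2\delta .
\]
Neither depends on $\chi$. The moment bounds in Lemma~\ref{one} give $\mathrm{Var}\|X_{J^c}\|_2^2\leq C/s$. By Chebyshev's inequality, with probability $1-\mathcal O(1/s)$ the vector $X$ is a well-defined unit vector and $z^\pm$ is $s$-sparse. Otherwise, replace $z^\pm$ by a fixed $1$-sparse vector that gives $x^\pm$ unit norm. This changes the laws by $o(1)$.

\medskip\noindent\textbf{Step 2: The block $J$ supplies some Gaussian noise.}
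Diaconis and Freedman~\cite{DF} proved that any $m\leq d-4$ orthonormal coordinates of $\sqrt d\,\Theta$ are within total variation $2(m+3)/(d-m-3)$ of $\N(0,I_m)$. The vector $B_JX_J$ depends only on the projection of $X_J$ onto the row space of $B_J$. Also, $\N(0,aI_m)$ and $\N(0,V_0I_m)$ are within distance $C\sqrt m\,|a-V_0|$. Condition on $B$ and $X_{J^c}$, and apply these facts. At an average cost of $\mathcal O(\sqrt{m/s})=o(1)$ in the law of the data, we may replace $X_J$ by an independent $\N(0,V_0I_d/d)$ vector.

Since $m/d\to0$, we have $B_JB_J^T/d\succeq(1-r_0^2)I_m$ with probability $1-o(1)$; see~\cite[Corollary 5.35]{Ver}. Put $\tau_0^2=\tau^2+(1-r_0^2)V_0$, and let $P_\chi$ be the law of
\[
(B_{J^c},\,y_0),\qquad y_0=\frac1{\sqrt s}\sum_{j\notin J}\chi_j\zeta_jB_j+\tau_0G .
\]
Up to an error $o(1)$, the data can be simulated from this pair without knowing $\chi$. One draws $B_J$, and adds to $y_0$ both $B_{J^c}v^0_{J^c}$ and a centered Gaussian vector with covariance $V_0(B_JB_J^T/d-(1-r_0^2)I_m)$. It thus suffices to show that all the $P_\chi$ are within $o(1)$ of one another. We note that
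\begin{equation}\label{energy}
\delta\leq\tau_0^2\leq1+\tau^2,\qquad V+\tau_0^2\geq1+\tau^2-2r_0^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: Reduction to one coordinate.}
Now let $\chi$ be uniformly random, and let $\bar P$ be the average of the $P_\chi$. Changing the sign of the column $B_j$ has the same effect on $P_\chi$ as changing $\chi_j$, and it preserves $\bar P$. Hence the Kullback--Leibler divergence $\mathrm{KL}(P_\chi\|\bar P)$ is the same for every $\chi$. It therefore equals its average, the mutual information $I(\chi;B_{J^c},y_0)$.

For a large constant $R$, let $\mathcal G_j$ consist of $\chi_k$ and $\zeta_k\mathbf 1\{|\zeta_k|>R\}$ for all $k\neq j$. The sign $\chi_j$ is independent of $(B_{J^c},\mathcal G_j)$. By the chain rule, for every sign vector,
\begin{equation}\label{chain}
\mathrm{KL}(P_\chi\|\bar P)=\sum_jI(\chi_j;B_{J^c},y_0,\chi_{<j})\leq\sum_jI_j,\qquad I_j:=I(\chi_j;y_0\mid B_{J^c},\mathcal G_j).
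\end{equation}

Fix $j$ with $t_j>0$, since otherwise $I_j=0$. For $k\neq j$, define $\widetilde X_k=\chi_k(\zeta_k-\E[\zeta_k\mid\mathcal G_j])/\sqrt s$. Given $\mathcal G_j$, these variables are independent, centered and bounded by $2R/\sqrt s$. After subtracting a known vector, the observation $y_0$ becomes
\[
W+\chi_j\zeta_jB_j/\sqrt s,\qquad W=\widetilde B\widetilde X+\tau_0G,
\]
where $\widetilde B$ consists of the columns of $B_{J^c}$ other than $B_j$.

We check that conditioning removes little variance. Let
\[
\widetilde V=\E[\|\widetilde X\|_2^2\mid\mathcal G_j]=\frac1s\sum_{k\neq j}\mathbf 1\{|\zeta_k|\leq R\}\,\mathrm{Var}\big(\zeta_k\bigm| |\zeta_k|\leq R\big).
\]
For large $R$, we have $\Pb(|\zeta_k|\leq R)\geq1/2$ and $\E\zeta_k^2\mathbf 1\{|\zeta_k|>R\}\leq Ct_k/R^2$, with $C$ independent of $R$. Since $\E\zeta_k=0$, the $k$th summand has mean at least $\E\zeta_k^2-3Ct_k/R^2$. It lies between $0$ and $2\E\zeta_k^2\leq Ct_k$. Thus $\widetilde V\leq2$ always. For a large enough fixed $R$ and large $s$, Hoeffding's inequality gives
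\begin{equation}\label{trunc}
\Pb(\widetilde V<V-r_0^2)\leq e^{-cs}.
\end{equation}

\medskip\noindent\textbf{Step 4: The whole background acts as noise.}
Let $f$ be the density of $W$ given $(\widetilde B,\mathcal G_j)$. Put $\beta=(\log s)/\omega$, $\lambda=\beta^2/s$ and $q=\sqrt\lambda B_j$. We bound Kullback--Leibler divergence by $\chi^2$-divergence, and apply~\eqref{chi} with $a=B_j/\sqrt s$:
\begin{equation}\label{Ij}
I_j\leq Ct_j\beta^6s^{-2}\,\Xi,\qquad \Xi:=\E\int\frac{|f(y+iq)|^2}{f(y)}\,dy .
\end{equation}
The form of the Gaussian density gives, for each fixed real vector $q$,
\[
\frac{f(y+iq)}{f(y)}=e^{\|q\|_2^2/(2\tau_0^2)}\;\E\Big[e^{-i\langle q,\,y-\widetilde B\widetilde X\rangle/\tau_0^2}\Bigm|W=y,\widetilde B,\mathcal G_j\Big].
\]
Let $\widetilde X'$ be a conditionally independent copy of $\widetilde X$ given $(W,\widetilde B,\mathcal G_j)$, and put $\Delta=\widetilde B(\widetilde X-\widetilde X')$. Taking the squared modulus and integrating against $f$ yields
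\[
\Xi=\E\exp\Big(\frac{\|q\|_2^2}{\tau_0^2}+\frac{i\langle q,\Delta\rangle}{\tau_0^2}\Big).
\]
The vector $q\sim\N(0,\lambda I_m)$ is independent of $\Delta$, so it can be integrated out. Since $m\lambda^2\to0$, for large $s$,
\[
\Xi=\Big(1-\frac{2\lambda}{\tau_0^2}\Big)^{-m/2}\E\exp\Big(-\frac{\lambda\|\Delta\|_2^2}{2\tau_0^4(1-2\lambda/\tau_0^2)}\Big)\leq2\,\E\exp\Big(\frac{\lambda m}{\tau_0^2}-\frac{\lambda\|\Delta\|_2^2}{2\tau_0^4}\Big).
\]
Apply Lemma~\ref{spread} conditionally on $\mathcal G_j$, with $\delta_1=r_0^2\delta^2$, and use~\eqref{energy} and~\eqref{trunc}. Outside an event of probability $Ce^{-cm}$, the last exponent is at most
\[
\lambda m\Big(\frac1{\widetilde V+\tau_0^2}+\frac{\delta_1}{\tau_0^4}\Big)\leq\lambda m\Big(\frac1{1+\tau^2-3r_0^2}+r_0^2\Big)\leq(1-c_1)\log s .
\]
The final inequality uses~\eqref{slack} and $\lambda m\leq\alpha(1+\tau^2)\omega^{-2}\log s$. On the exceptional event, the exponent is at most $\lambda m/\delta\leq C\log s$. Hence $\Xi\leq3s^{1-c_1}$ for large $s$.

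Substituting into~\eqref{Ij} and~\eqref{chain}, and using $\sum_jt_j\leq s$, we get $\mathrm{KL}(P_\chi\|\bar P)\leq Cs^{-c_1}\log^6s$ for every $\chi$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{floor}]
The observations in~\eqref{model} can be simulated from $Ax$, so Theorem~\ref{lower} with $\tau=0$ applies to every link. For the linear model, we use it with the given $\tau$. Under one of its two hypotheses, any estimator errs by at least $\|w^+-w^-\|_p/2$ with probability at least $1/2-o(1)$.

For $p=\infty$, let $w^\pm$ have first entry $\pm\theta\sqrt{s/n}$ and all other entries zero. Each column of $U$ has $\ell_1$-norm at most $\sqrt n$, so the $\ell_1$ condition holds. For $p=2$, take $h$ attaining $\eps_*$, scaled so that $\|Uh\|_1=2\theta\sqrt s$. Split it as $h=w^+-w^-$, with disjoint supports of size at most $s_1$. In both cases $\|w^\pm\|_2\leq4\eps\leq r_0$.
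\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
Use the construction in Step 1, with $\Theta$ a fixed coordinate vector. Replacing $X_J$ by $\sqrt{V_0}\,\Theta$ moves the mean of the observation by $\mathcal O(\vartheta\sqrt{m/s})=o(1)$ in expected norm. Since $\tau>0$, this costs $o(1)$ in total variation.

Now change the signs $\chi_j$ one at a time, conditioning each time on the other coordinates. Apply~\eqref{tv} with $f$ a translate of the $\N(0,\tau^2I_m)$ density, $a=B_j/\sqrt s$ and $\beta=2(\log s)/\omega$. (A zero column contributes nothing.) We have
\[
\int|f(y+i\beta a)|\,dy=e^{\beta^2\|a\|_2^2/(2\tau^2)}\leq s^{\alpha/\omega^2}.
\]
The total distance is therefore at most $C\beta^3s^{\alpha/\omega^2-2}\sum_jt_j$, which tends to zero because $\alpha<\omega^2$.
\end{proof}

\subsection{Analysis of \textsc{FilteredShot}}

\begin{proof}[Proof of Theorem~\ref{upper}]
The filter~\eqref{filter} is odd and has bounded derivatives of all orders. Also, $H'(0)=\theta_1(2\theta_1+\omega_1)/(1+\theta_1^2)=1$. Consequently,
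\begin{equation}\label{Hprop}
|H(u)|\leq\theta_1\frac{1+\theta_1^2u^2}{1+\theta_1^2},\qquad |H'(u)|\leq C,\qquad |H(u)-u|\leq C|u|^3 .
\end{equation}
By Lemma~\ref{lin}, with $X=\Psi^Tx$, we may write the input of the filter as
\[
Y=t+\zeta+\nu G-\nu\langle G,X\rangle X,\qquad t=\sqrt s\,\widehat\mu\,Uw,\qquad \zeta=\sqrt s\,\widehat\mu\,z,
\]
where $G\sim\N(0,I_n)$ is independent of $(\widehat\mu,\nu)$.

Fix $\alpha'\in(\omega^2,\alpha)$. By the law of large numbers and Chebyshev's inequality, with probability $1-o(1)$,
\[
\nu^2\leq\frac{\log(s^2/n)}{\alpha'},\qquad |\widehat\mu-\mu|\leq\frac{\log n}{\sqrt m}.
\]
Condition on such $(\widehat\mu,\nu)$. Since $s\geq n^\varrho$, there is a constant $c>0$, which we now fix, such that
\begin{equation}\label{sup}
\sup|H_\nu|+\sup|H_\nu'|\leq Ce^{\omega^2\nu^2/2}\leq Cn^{-c}\,s/\sqrt n .
\end{equation}

\medskip\noindent\textbf{Fluctuations.} With probability $1-o(1)$, we have $|\langle G,X\rangle|\leq\log n$. Dropping the last term of $Y$ then changes $H_\nu(Y)$ by at most $\sup|H_\nu'|\,\nu\sqrt n\log n=o(s)$ in $\ell_1$-norm. The entries of $H_\nu(t+\zeta+\nu G)$ are independent, with means $H(t_j+\zeta_j)$. By~\eqref{sup} and Hoeffding's inequality, for each $q\in[-1,1]^n$,
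\[
\Pb\Big(\big|\langle q,H_\nu(t+\zeta+\nu G)-H(t+\zeta)\rangle\big|>\frac{\theta-\theta_1}{2}\,s\Big)\leq2\exp(-n^{2c}/C).
\]
This allows a union bound over $\mathcal Q$.

\medskip\noindent\textbf{Bias.} Let $S$ be the union of the support of $z$ and the indices of the $s$ largest $|t_j|$. The definition of $\eps$ gives $\sum_{j\in S}|t_j|\leq C\eps s$, and $|t_j|\leq C\eps$ for $j\notin S$. Also, $\sum_jt_j^2\leq Cs$. By~\eqref{Hprop},
\begin{align*}
\|H(t+\zeta)-t\|_1&\leq\sum_{j:z_j\neq0}|H(\zeta_j)|+C\sum_{j\in S}|t_j|+C\sum_{j\notin S}|t_j|^3\\
&\leq\theta_1s\,\frac{1+\theta_1^2\widehat\mu^2\|z\|_2^2}{1+\theta_1^2}+C\eps s\ \leq\ (\theta_1+C\eps+o(1))\,s .
\end{align*}
Finally, $\|t-\sqrt s\,\mu Uw\|_1\leq C\sqrt{sn/m}\,\log n=o(s)$. Adding these bounds and dividing by $\sqrt s$ proves~\eqref{weak}, provided that $C\eps_0<(\theta-\theta_1)/2$.

For~\eqref{entry}, let $\mathcal Q$ consist of the columns of $U/\gamma$. This gives $\|\widehat b-\mu w\|_\infty\leq\kappa:=\theta\gamma\sqrt s$. If thresholding discards an index $l$ in the support of $w$, then it keeps one outside the support. In that case $|\widehat b_l|\leq\kappa$ and $|\mu w_l|\leq2\kappa$. Hence $\|\widehat w-\mu w\|_2^2\leq s_1\kappa^2+4s_1\kappa^2$.
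\end{proof}

\begin{proof}[Proof of Corollary~\ref{sharp}]
The function $\theta_*$ is continuous, and $\log(s^2/n)\sim\log s$. So Theorem~\ref{lower} and Corollary~\ref{floor} apply for every fixed $\theta<\theta_*(\alpha)$, and they give all three lower bounds. Likewise, Theorem~\ref{upper} applies with accuracy parameter $\theta'$, for every fixed $\theta'\in(\theta_*(\alpha),1)$.

For (a), take $\theta'<\theta$ and $q=\mathrm{sign}(U(w^+-w^-))$. The two numbers $\langle q,Uw^\pm\rangle$ differ by $(2\theta+o(1))\sqrt s$. By~\eqref{weak}, the true one is the closer to $\langle q,\widehat v\rangle$ with probability $1-o(1)$. Part (b) follows from~\eqref{entry} with $\gamma=n^{-1/2}$.

For (c), let $\mathcal Q=\{\mathrm{sign}(Uh):\|h\|_0\leq2s_1\}$. Counting supports, and faces of an arrangement of $n$ hyperplanes in $\R^{2s_1}$, gives $|\mathcal Q|\leq n^{\mathcal O(s_1)}=\exp(n^{o(1)})$. Let $\widetilde w$ minimize $\max_{q\in\mathcal Q}|\langle q,\widehat v-Uw'\rangle|$ over all $s_1$-sparse $w'$. The vector $\mathrm{sign}(U(\widetilde w-w))$ belongs to $\mathcal Q$, so~\eqref{weak} and the triangle inequality give $\|U(\widetilde w-w)\|_1\leq2\theta'\sqrt s$. Hence $\|\widetilde w-w\|_2\leq2\theta'\eps_*$.
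\end{proof}

\section{Conclusion}\label{sec:con}

For the standard pairs of bases considered here, ignoring the second component is the right strategy until the number of measurements reaches order $s/\log s$. From there on, its interference can be reduced without recovering it. For linear observations and $s=n^{1-o(1)}$, the best possible reduction is exactly $\theta_*$.

Our bounds leave three constants open. For $s=n^\varrho$ with $1/2<\varrho<1$, the necessary and sufficient sample sizes differ by a factor $\varrho/(2\varrho-1)$. For a nonlinear link, they differ by a further factor $\eta^2/\mu^2$. Finally, Corollary~\ref{sharp} determines the minimax $\ell_2$-error only within a factor of two.

\end{document}
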